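# Learning to maximize global influence from observations of constant size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online influence maximization problem of Lugosi, Neu and Olkhovskaya, in which a learner seeds a vertex of a fresh sparse random graph in each of $T$ rounds and sees only a small part of its component. Their algorithms for general graphs use an exploration limit that grows with $T$ or with the size of the network. We show that, away from criticality, counting fewer than three vertices per round on average gives $\alpha$-quantile regret of order $\sqrt{T/\alpha}$, in units of the largest influence. We also determine the price of a hard limit of $K$ vertices per round. With counts alone it is $e^{-\Theta(K)}T$. If the label of one neighbor is also seen, it drops to $e^{-\Theta(K)}T^{2/3}\alpha^{-1/3}$. In particular, one neighbor per round suffices for sublinear regret in the subcritical, critical and supercritical regimes, with no prior knowledge of the model.

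## 1. Introduction

Influence maximization asks for the agents of a network from which information spreads farthest (Kempe et al., 2003). Lugosi, Neu and Olkhovskaya (2021), cited below as LNO, study a sequential version for networks too large to observe. The learner picks a vertex of a random graph and earns the size of its component, but counts that component only up to a censoring level.

The main result of LNO for general inhomogeneous random graphs is that such counts suffice for regret of order $\sqrt T$, up to logarithmic factors. Their censoring level is of order $\log T$ in the subcritical regime. In the supercritical regime it diverges with the number $n$ of vertices, and they leave open how to work with a constant level when the model is unknown. They also assume that the regime is known and is not critical.

We reduce both the observations and the regret. The table compares the worst-case bounds for $\alpha\le1/2$, divided by the largest influence.

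| | regime | censoring level | regret |
|---|---|---|---|
| LNO, tail exponent known | subcritical | order $\log T$ | $\sqrt{T/\alpha}\,\log T$ |
| LNO, tail exponent unknown | subcritical | order $\log T$ | $\sqrt{T/\alpha}\,\log^2T$ |
| LNO | supercritical | $k(n)\to\infty$ | $\alpha^{-1}\sqrt T\log^{3/2}T$ |
| Theorem 2 | both | below 3 on average | $\sqrt{T/\alpha}$ |
| Theorems 2 and 6 | both | always at most $K$ | $\sqrt{T/\alpha}+e^{-\Theta(K)}T$ |
| Theorems 4 and 6, one label seen | both | always at most $K$ | $\sqrt{T/\alpha}+e^{-\Theta(K)}T^{2/3}\alpha^{-1/3}$ |

Section 2 treats counts. Section 3 adds the label of a neighbor, removes all prior knowledge and covers the critical case. Section 4 discusses earlier work and states the lower bounds. The proofs are in Sections 5–8.

### 1.1 Problem setup

Let $P=(p_{ij})$ be an unknown symmetric $n\times n$ matrix with zero diagonal. The graphs $G_1,G_2,\dots$ on $[n]$ are independent, and each contains the edges $ij$ independently with probabilities $p_{ij}$. Write $\mathcal C_i$ for the component of $i$, $c_i=\mathbb E|\mathcal C_i|$ and $c^*=\max_ic_i$.

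In round $t$ the learner chooses a vertex $A_t$ and, as in the doubling algorithm of LNO, a censoring level $K_t$. We require $2\le K_t\le K$ for a given *cap* $K$. There are two kinds of feedback.

- With **count feedback** the learner sees $\min(|\mathcal C_{A_t}|,K_t)$ in $G_t$.
- With **neighbor feedback** it also sees the smallest label of a neighbor of $A_t$, if there is one.

A depth-first search that scans labels in increasing order and stops at $K_t$ vertices provides both. For $K=2$ it stops at the first neighbor.

Order the vertices by increasing $c_i$, and let $V_\alpha^*$ consist of those of rank at least $\lceil(1-\alpha)n\rceil$. Then $\alpha n\le|V^*_\alpha|\le\alpha n+1$. With $c_\alpha^*=\min_{i\in V_\alpha^*}c_i$, the quantile regret is
$$R_T^\alpha=\mathbb E\sum_{t=1}^T(c_\alpha^*-c_{A_t}).$$

### 1.2 Inhomogeneous Erdős–Rényi random graphs

A *model* is a sequence of matrices with $p_{ij}\le L/n$ such that, after relabeling, the step functions $\kappa_n$ on $[0,1]^2$ with values $np_{ij}$ converge in $L^1$ to a kernel $\kappa$. This includes block models, and $p_{ij}=\kappa(i/n,j/n)/n$ for bounded, almost everywhere continuous $\kappa$. Some regularity is needed to connect the matrices with the operator $T_\kappa f(x)=\int\kappa(x,y)f(y)\,dy$.

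The model is subcritical, critical or supercritical according as $\|T_\kappa\|_2$ is below, equal to or above one. In the last two cases we assume that $\kappa$ is irreducible: it does not vanish almost everywhere on $S\times S^c$ for any $S$ of measure strictly between 0 and 1. This is the usual condition for a unique giant component. Without it, two disjoint blocks of mean degree 2 and different sizes would give asymptotically equal counts and different influences.

In the branching process of $\kappa$, the children of an individual of type $x$ form a Poisson process with intensity $\kappa(x,y)\,dy$. Let $B(x)$ be the total progeny of type $x$, let $B$ be that of a uniform type, and let $\rho=\mathbb P(B=\infty)$. A model *has parameters* $(D,\lambda,g)$, where $0<\lambda\le1$, if all expected degrees are at most $D$ and
$$f_\lambda(x):=\mathbb E\big[e^{\lambda B(x)};\,B(x)<\infty\big]\le g\quad\text{for almost every }x.$$

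Put $\sigma=1$ in the subcritical case and $\sigma=n$ in the supercritical case. This is the order of $c^*$. We call $n$ *large* if it exceeds a threshold depending only on the model and its parameters and, in the supercritical case, $\alpha T\le n/\log n$. The supercritical proof of LNO also takes $n$ large in terms of $T$, without an explicit rate.

## 2. Observations of censored component size

Our analysis rests on a tail bound that holds for every vertex, on both sides of the phase transition. It is proved in Section 5.

**Lemma 1.** *Every noncritical model has parameters $(D,\lambda,g)$ for some triple. For any such triple there is $\beta>0$ such that, for all sufficiently large $n$ and all $i$,*
$$\mathbb P(|\mathcal C_i|=k)\le e^{1+Dg}e^{-\lambda k/2}.\tag{1}$$
*Here $k$ is arbitrary in the subcritical case, and $k\le\beta n$ in the supercritical case. In the latter case, $\mu_n=\sum_j\mathbb P(|\mathcal C_j|>\beta n)$ satisfies $\mu_n/n\to\rho$ and, uniformly in $i$,*
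$$c_i=\mu_n\,\mathbb P(|\mathcal C_i|>\beta n)+O(\sqrt n).\tag{2}$$

Throughout, let $s=\alpha T$ and $M=\lceil s^{1/4}\rceil$. In the upper bounds we assume $s\ge100$, since otherwise they follow from $R_T^\alpha\le c^*T$. We also assume $K\le M$. A larger cap is replaced by $M$, which preserves the bounds because $e^{-\gamma M}=O(s^{-1/2})$ for every $\gamma>0$. All procedures are interrupted after round $T$.

We randomize the censoring level and reweight the result. To take a **count sample** at $i$, draw $N$ with $\mathbb P(N\ge k)=k^{-2}$ for $k\ge1$. Play $i$ with $K_t=\min(N+1,K)$, let $Y$ be the observed count, and return
$$X=1+\sum_{k=1}^{Y-1}k^2\quad\text{(subcritical)},\qquad X=1-Y^2\,\mathbb I\{Y<K_t\}\quad\text{(supercritical)}.\tag{3}$$
The mean level is at most $1+\pi^2/6<2.65$. These samples are passed to the following variant of Unbalanced MOSS (Lattimore, 2015).

> **Algorithm 1.**
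>
> **Parameters:** $\alpha$, a number of samples $h\ge1/\alpha$, and a sampling rule.
>
> **Initialization:** Put $\varepsilon_l=(\alpha h)^{-1/2}e^{\alpha(l-1)/2}$, and let $m$ be the largest $l$ with $\varepsilon_l\le1$. Draw independent uniform vertices $v_1,\dots,v_m$ and set $U_l=\infty$.
>
> **Repeat** until $h$ samples have been taken:
> 1. Choose $l$ maximizing $U_l$.
> 2. Take a batch of $b$ fresh samples at $v_l$. The successive batches of each $l$ have sizes $b=1,2,4,\dots$.
> 3. Set $U_l=(\text{batch mean})+\varepsilon_l^{-1/2}b^{-3/4}-\varepsilon_l$.

**Theorem 2 (Count feedback).** *Consider a noncritical model with parameters $(D,\lambda,g)$, large $n$, and any $K\ge2$. Algorithm 1 with $h=T$ and count samples has $K_t\le K$, $\mathbb EK_t<3$ and*
$$R_T^\alpha\le C\sigma\Big(\sqrt{T/\alpha}+e^{-\lambda K/2}\,T\Big),$$
*where $C$ depends only on $(D,\lambda,g)$. In particular, $R_T^\alpha\le2C\sigma\sqrt{T/\alpha}$ if $K\ge\log(\alpha T)/\lambda$ or if no cap is imposed.*

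The algorithm does not use $\lambda$, and its mean censoring level is bounded by an absolute constant in both regimes.

## 3. Neighbor observations

For a fixed cap, Theorem 2 gives a bound linear in $T$. Theorem 6 will show that this cannot be avoided with counts. A single label changes the situation, because the learner can continue an exploration in later rounds.

### 3.1 Simulating a component

To **expand** a vertex $u$, play it at level 2 until the first round in which it is isolated. Return the set of observed labels that exceeded all labels observed earlier in this expansion.

**Lemma 3.** *The returned set contains each $j$ independently with probability $p_{uj}$. If $p_{uj}\le1/2$ for all $j$ and $\sum_jp_{uj}\le D$, the expansion takes at most $e^{2D}$ rounds in expectation.*

To **simulate** $\mathcal C_i$, start from $i$ and expand each discovered vertex once, keeping only labels not yet discovered. Each pair is consulted at most once. The result therefore has exactly the law of $\mathcal C_i$, and it takes $|\mathcal C_i|$ expansions.

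Simulation gives a correction $Z$ for the censoring bias.

- In the subcritical case, simulate $\mathcal C_i$ and put $Z=(|\mathcal C_i|-K)_+$.
- In the supercritical case, draw a fresh copy $N'$ of $N$ and allow at most $N'$ expansions. Put $Z=-k^2$ if the simulation finishes with a size $k\in[K,M)$, and $Z=0$ otherwise.

> **Algorithm 2.**
>
> **Parameters:** $T$, $\alpha$, $K$, the regime, and $q\in(0,1]$.
>
> 1. Run Algorithm 1 with $h=\lceil\alpha^{-1}\min\{s,(s/q)^{2/3}\}\rceil$. For each sample, take a count sample $X$. Independently, with probability $q$, generate $Z$ and return $X+Z/q$. Otherwise return $X$.
> 2. Choose one of the $h$ samples uniformly and play its vertex in all remaining rounds, at level 2.

**Theorem 4 (Neighbor feedback).** *Under the assumptions of Theorem 2, Algorithm 2 with $q=e^{-\lambda K/12}$ has $K_t\le K$, $\mathbb EK_t<3$ and*
$$R_T^\alpha\le C\sigma\Big(\sqrt{T/\alpha}+e^{-\lambda K/36}\,T^{2/3}\alpha^{-1/3}\Big),$$
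*where $C$ depends only on $(D,\lambda,g)$.*

### 3.2 Unknown regime and the critical case

A short preliminary phase replaces all prior knowledge.

**Theorem 5.** *For each kind of feedback there is an algorithm with inputs $T,\alpha,K$ only, with $K_t\le K$ and $\mathbb E\sum_tK_t\le3T$, such that the following hold.*

*(a) For every noncritical model and large $n$, the respective bound of Theorem 2 or 4 holds, with $C$ and $\lambda>0$ depending only on the model.*

*(b) For every critical model, the algorithm with neighbor feedback satisfies*
$$\limsup_{n\to\infty}\frac{R_T^\alpha}{c^*}\le C\,T^{2/3}\alpha^{-1/3}\log^{4/3}(2+\alpha T),$$
*with $C$ depending only on the model.*

Thus the single cap $K=2$ works for every model.

## 4. Discussion

**Previous work.** The problem, the censored scores and the subsampling of vertices come from LNO. They also prove gap-dependent bounds and treat degree feedback in special models; we do not address these. Alimohammadi, Borgs and Saberi (2021) estimate outbreak probabilities by local exploration, in a setting without regret.

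Random stopping of a graph search goes back to Chazelle, Rubinfeld and Trevisan (2005). The tail $k^{-2}$ was used by Berenbrink, Krayenhoff and Mallmann-Trenn (2014), and Rhee and Glynn (2015) develop randomized bias correction in general. Lemma 3 applies the independence property of discrete records due to Shorrock (1972).

On the bandit side, Ji, Di, Zhao and Gu (2026) already obtain $\sqrt{T/\alpha}$ without logarithms when a fraction $\alpha$ of the arms is optimal and the noise is sub-Gaussian. We claim no novelty for that rate in ordinary bandits. We need a version under an unknown fourth-moment bound, and obtain it by adapting Lattimore's analysis. Committing to a random past action is a device of Bubeck, Munos and Stoltz (2009).

**Tightness of the regret bounds.** Each term in Theorems 2 and 4 is necessary.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $K\ge2$, $\alpha\le1/8$ and $T\ge1/\alpha$. For each claim below there is a finite family of block models with parameters $(3,1/10,3)$ such that, for arbitrarily large $n$, every algorithm satisfies the claim on some member.*

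*(a) In the subcritical regime, $R_T^\alpha\ge\sqrt{T/\alpha}/C$, even if the whole component is observed.*

*(b) In either noncritical regime, $R_T^\alpha\ge\sigma e^{-CK}T$ under count feedback with cap $K$.*

*(c) In either noncritical regime, $R_T^\alpha\ge\sigma e^{-CK}T^{2/3}\alpha^{-1/3}$, even if the labeled ball of radius $K-1$ around $A_t$ is observed.*

Hence the minimax rate for labeled observations of any fixed radius is $T^{2/3}\alpha^{-1/3}$, and one neighbor attains it. The exponent $2/3$ has the same origin as in partial monitoring (Cesa-Bianchi, Lugosi and Stoltz, 2006): the informative actions are costly. We have not matched the constants in the exponents, and we do not know whether the logarithm in Theorem 5(b) is needed.

## 5. Multi-type branching processes

We use the following results of Bollobás, Janson and Riordan (2007, 2010), cited as BJR.

- **(F1)** We have $\rho>0$ if and only if $\|T_\kappa\|_2>1$. If $\kappa$ is bounded and irreducible, then $T_\kappa$ is compact and $\|T_\kappa\|_2$ is a simple eigenvalue, with a bounded, almost everywhere positive eigenfunction $\psi$ (2007, Sections 5–6).
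- **(F2)** For a uniform vertex $I$ and fixed $k$, $\mathbb P(|\mathcal C_I|=k)\to\mathbb P(B=k)$. In a block model this also holds conditionally on the block (2007, Section 9; 2010, Section 2).
- **(F3)** For irreducible $\kappa$ and $\eta>0$, outside an event of probability exponentially small in $n$, the largest component has size within $\eta n$ of $\rho n$ and all others are smaller than $\eta n$ (2010, Theorem 1.4).

We identify vectors with step functions, so that $T_n:=T_{\kappa_n}$ acts on vectors as $P$.

As in BJR (2007, Section 12), we work with generating functions. Iterating $f\mapsto\exp(\lambda+T_\kappa(f-1))$ from $f=0$ gives the contributions to $f_\lambda$ of trees of increasing height. By monotone convergence $f_\lambda$ is a fixed point of this map. By induction, for bounded $w$,
$$w\ge\lambda+T_\kappa(e^w-1)\quad\Longrightarrow\quad f_\lambda\le e^w.\tag{4}$$

**Proof of Lemma 1.**

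*Step 1: existence of parameters.* Take $D=L$. We apply (4), using $e^w-1\le w+w^2$ for $|w|\le1$.

In the subcritical case $u=(I-T_\kappa)^{-1}1$ is bounded, since $u=1+T_\kappa u$. For $w=\delta u$ and small $\delta>0$,
$$w-T_\kappa(e^w-1)\ge\delta-\delta^2L\|u\|_\infty^2\ge\delta/2.$$

In the supercritical case let $\Lambda=\|T_\kappa\|_2$, $\|\psi\|_\infty=1$ and $d=T_\kappa1$. Choose $\eta\in(0,1)$ with $\zeta:=(1-\eta)\Lambda-1>0$, and put $w=\delta-\eta\psi$ with $\delta\in(0,1)$. Then $e^w-1\le2\delta-\eta(1-\eta)\psi$, so
$$w-T_\kappa(e^w-1)\ge\delta(1-2d)+\eta\zeta\psi.$$
Where $d\le1/4$, this is at least $\delta/2$. Choose $t>0$ such that $\{\psi<t\}$ has measure at most $1/(8L)$. Where $d>1/4$, we have $\Lambda\psi=T_\kappa\psi\ge t/8$, so the same lower bound holds for small $\delta$. In both cases (4) applies with $\lambda=\delta/2$.

*Step 2: passage to finite $n$.* Fix any parameters $(D,\lambda,g)$ and set $w_n=\lambda+T_n(f_\lambda-1)$. This step function is at most $1+Dg$ and converges in $L^1$ to $\log f_\lambda$. Hence $e^{w_n}\to f_\lambda$ in $L^1$. For sufficiently large $n$, in every coordinate,
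$$P(e^{w_n}-1)\le w_n-\lambda+L\|e^{w_n}-f_\lambda\|_1\le w_n-3\lambda/4.\tag{5}$$

In the subcritical case $f_\lambda\ge1$, so $w_n\ge0$. The size $|\mathcal C_i|$ is dominated by the total progeny of the process in which type $u$ has an independent Bernoulli$(p_{uv})$ number of children of each type $v$. Induction over generations, using $1+x\le e^x$ and (5), gives $\mathbb Ee^{3\lambda|\mathcal C_i|/4}\le e^{w_n(i)}$. This proves (1).

In the supercritical case let $B_n(i)$ be the total progeny when the offspring numbers are Poisson$(p_{uv})$. By (4) and (5), $\mathbb P(B_n(i)=k)\le e^{1+Dg-3\lambda k/4}$. Put $d_u=\sum_vp_{uv}$. For a set $S\ni i$ of size $k$, a union bound over spanning trees $\tau$ of $S$ gives
$$\mathbb P(\mathcal C_i=S)\le e^{Lk^2/n}\sum_\tau\prod_{uv\in\tau}p_{uv}\prod_{u\in S}e^{-d_u}.$$
Each summand is the probability that the typed family tree of the Poisson process equals $\tau$, rooted at $i$. These events are disjoint, so
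$$\mathbb P(|\mathcal C_i|=k)\le e^{Lk^2/n}\,\mathbb P(B_n(i)=k).$$
This proves (1) with $\beta=\min\{\lambda/(4L),\rho/2\}$.

*Step 3: the giant component.* Let $\Gamma$ be the union of the components larger than $\beta n$. Then $\mu_n=\mathbb E|\Gamma|$, and $\mu_n/n\to\rho$ by (F3). Put $S_u=|\mathcal C_u|\,\mathbb I\{u\notin\Gamma\}$. Adding an edge $uv$ increases $|\Gamma|$ by at most $S_u+S_v$. The Efron–Stein inequality and (1) give
$$\operatorname{Var}|\Gamma|\le\sum_{u<v}p_{uv}\,\mathbb E(S_u+S_v)^2=O(n).$$
By (F3), $\Gamma$ is a single component except with exponentially small probability. Therefore
$$c_i=\mathbb E\big[|\Gamma|\,\mathbb I\{i\in\Gamma\}\big]+O(1)=\mu_n\mathbb P(i\in\Gamma)+O(\sqrt n).\qquad\square$$

## 6. Proofs of Theorems 2 and 4

The symbol $\lesssim$ hides constants with the dependence allowed in the statement being proved. We begin with the bandit estimate.

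**Lemma 7.** *Suppose that samples are independent, and that those at $i$ have a fixed law with mean $\theta_i$ and fourth moment at most $\Theta$. Suppose that at least $\alpha n$ vertices have $\theta_i\ge\theta^*$. Then the vertices $a_1,\dots,a_h$ sampled by Algorithm 1 satisfy*
$$\mathbb E\sum_{t=1}^h(\theta^*-\theta_{a_t})_+\le C(\Theta)\sqrt{h/\alpha}.$$

**Proof.** Condition on $v_1,\dots,v_m$ and generate all batches in advance. Let $e_l(b)$ be the error of the batch mean of size $b$ at $v_l$, so that $\mathbb Ee_l(b)^4\lesssim b^{-2}$. Write $z_l(b)=\varepsilon_l^{-1/2}b^{-3/4}$. Sums over $b$ run over powers of two.

Fix $j\le m$. Its index is always at least $\theta_{v_j}-W$, where
$$W=\varepsilon_j+\sup_b\big(|e_j(b)|-z_j(b)\big)_+.$$
Since $(|e|-z)_+\le\min\{e^4/z^3,|e|\}$,
$$\mathbb EW\lesssim\varepsilon_j+\sum_b\min\{\varepsilon_j^{3/2}b^{1/4},b^{-1/2}\}\lesssim\varepsilon_j.$$

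Put $\Delta_l=(\theta_{v_j}-\theta_{v_l})_+$. The indices with $\Delta_l\le2W$ contribute at most $2hW$ to $\sum_t(\theta_{v_j}-\theta_{a_t})_+$. If $\Delta_l>2W$, a batch of size $2b$ can start at $v_l$ only when
$$e_l(b)+z_l(b)\ge x_l:=\Delta_l/2+\varepsilon_l.$$
The sizes $b$ with $z_l(b)>x_l/2$ sum to $O(x_l^{-4/3}\varepsilon_l^{-2/3})$. For the other sizes, the displayed event has probability $\lesssim\min\{1,b^{-2}x_l^{-4}\}$. The expected contribution of $l$ on $\{\Delta_l>2W\}$ is thus
$$\lesssim1+x_l\Big(x_l^{-4/3}\varepsilon_l^{-2/3}+\sum_b\min\{b,b^{-1}x_l^{-4}\}\Big)\lesssim\frac1{\varepsilon_l}.$$
Since $\sum_l1/\varepsilon_l\lesssim1/(\alpha\varepsilon_1)=h\varepsilon_1$, we obtain $\mathbb E\sum_t(\theta_{v_j}-\theta_{a_t})_+\lesssim h\varepsilon_j$.

Now let $J$ be the first index with $\theta_{v_J}\ge\theta^*$ in an infinite sequence of uniform vertices. It is dominated by a geometric variable with parameter $\alpha$, so
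$$\mathbb E\varepsilon_J\le\frac{\alpha\varepsilon_1}{1-e^{-\alpha/2}}\lesssim\varepsilon_1,\qquad\mathbb P(J>m)\le e^{-\alpha m}\le\varepsilon_1^2.$$
Use $j=J$ when $J\le m$, and the trivial bound $O(h)$ otherwise. The total is $\lesssim h\varepsilon_1=\sqrt{h/\alpha}$. $\square$

We apply the lemma with $\theta^*=\min_{i\in V_\alpha^*}\theta_i$. If $|c_i-\mu\theta_i|\le\sigma\delta$ for all $i$ and some $\mu\in[0,\sigma]$, then
$$(c_\alpha^*-c_i)_+\le\sigma\big((\theta^*-\theta_i)_++2\delta\big).\tag{6}$$

**Proof of Theorem 2.** In the subcritical case the term $k^2$ appears in (3) exactly when $k<\min(|\mathcal C_i|,K)$ and $N\ge k$. Hence $\theta_i=\mathbb E\min(|\mathcal C_i|,K)$. Also $1\le X\le|\mathcal C_i|^3$, so $\mathbb EX^4\lesssim1$ by (1). Again by (1), inequality (6) holds with $\mu=1$ and $\delta\lesssim e^{-\lambda K/2}$.

In the supercritical case $Y<K_t$ exactly when $|\mathcal C_i|<K$ and $N\ge|\mathcal C_i|$. Hence $\theta_i=\mathbb P(|\mathcal C_i|\ge K)$. For large $n$ we have $K\le M\le\beta n$. As $|X|\le1+|\mathcal C_i|^2\,\mathbb I\{|\mathcal C_i|<K\}$, (1) gives $\mathbb EX^4\lesssim1$. Since $s\le n/\log n$, the error in (2) is at most $ns^{-1/2}$ for large $n$. So (6) holds with $\mu=\mu_n$ and $\delta\lesssim e^{-\lambda K/2}+s^{-1/2}$.

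Sum (6) over the rounds, apply Lemma 7, and note that $Ts^{-1/2}=\sqrt{T/\alpha}$. $\square$

**Proof of Lemma 3.** Let $F$ be the smallest neighbor of $u$, with $F=\infty$ if $u$ is isolated. After a record $j$, the next record has the law of $F$ given $F>j$. The probability of returning $R=\{j_1<\dots<j_k\}$ is therefore
$$\mathbb P(F=j_1)\,\mathbb P(F=j_2\mid F>j_1)\cdots\mathbb P(F=\infty\mid F>j_k)=\prod_{j\in R}p_{uj}\prod_{j\notin R}(1-p_{uj}).$$
The duration is geometric with mean $\prod_j(1-p_{uj})^{-1}\le e^{2D}$. $\square$

**Proof of Theorem 4.** We prove that, for every $q\in[e^{-\lambda K/12},1]$,
$$R_T^\alpha\lesssim\sigma\big(\sqrt{T/\alpha}+q^{1/3}T^{2/3}\alpha^{-1/3}\big).\tag{7}$$

In the subcritical case the corrected sample has mean $\theta_i=c_i$. In the supercritical case a component of size $k$ is completed with probability $k^{-2}$. Thus $\mathbb EZ=-\mathbb P(K\le|\mathcal C_i|<M)$ and $\theta_i=\mathbb P(|\mathcal C_i|\ge M)$. In both cases (6) holds with $\delta\lesssim s^{-1/2}$.

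By (1),
$$\mathbb EZ^4\lesssim\sum_{k\ge K}k^6e^{-\lambda k/2}\lesssim e^{-\lambda K/4}\le q^3.$$
The corrected sample therefore has fourth moment $\lesssim1+q^{-3}\mathbb EZ^4\lesssim1$.

A correction uses at most $c_i$ expansions on average in the subcritical case, and at most $\mathbb EN'<2$ in the supercritical case. Each expansion is decided upon before it starts. By Lemma 3, all corrections together take $O(qh)$ rounds in expectation, and each such round has regret $O(\sigma)$.

Lemma 7 controls the $h$ count samples. It also shows that the final vertex $a$ has $\mathbb E(\theta^*-\theta_a)_+\lesssim(\alpha h)^{-1/2}$. These estimates concern positive parts, so they remain valid when the algorithm is interrupted. Hence
$$R_T^\alpha\lesssim\sigma\Big(\sqrt{h/\alpha}+qh+\frac T{\sqrt{\alpha h}}+Ts^{-1/2}\Big).$$
Substituting $h$ gives (7). $\square$

## 7. Proof of Theorem 5

Constants may now depend on the model. We may assume that $s$ exceeds any such constant. A preliminary phase of expected length $O(M^2)$ that fails with probability $O(s^{-1/2})$ adds only $O(c^*\sqrt{T/\alpha})$ to the regret.

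### 7.1 Count feedback

Play $M$ independent uniform vertices at level $K$. Declare the model supercritical if at least a fraction $K^{-1/4}$ of the counts equal $K$, and subcritical otherwise. Then run the algorithm of Theorem 2. The levels have expected sum at most $M^2+2.65T\le3T$.

By Lemma 1 there is $K_0$ such that, for $K\ge K_0$, a count equals $K$ with probability at most $K^{-1/4}/2$ in the subcritical case, and at least $\rho/2\ge2K^{-1/4}$ in the supercritical case. By Hoeffding's inequality the test errs with probability at most $e^{-\sqrt M/2}\lesssim s^{-1/2}$. For $K<K_0$ the claimed bound follows from $R_T^\alpha\le c^*T$.

### 7.2 Neighbor feedback, noncritical case

Put $r=\lceil\log^2s\rceil$. Simulate the components of $M$ independent uniform vertices, stopping each once $M$ vertices are found. Declare the model

- critical if some component has size in $[r,M)$;
- otherwise supercritical if some component reaches $M$;
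- otherwise subcritical.

Let $S_j$ be the $j$th size if it is below $M$, and zero otherwise. Let $\hat\lambda$ be the largest $t\in[0,1]$ with $M^{-1}\sum_je^{tS_j}\le2$. After a noncritical declaration, run Algorithm 2 with $q=e^{-\hat\lambda K/24}$. After a critical declaration, run the procedure of Section 7.3.

Suppose that the model is noncritical. By Lemma 1, a size in $[r,M)$ occurs with probability $\lesssim Me^{-\lambda r/2}$. In the subcritical case, some size reaches $M$ with probability $\lesssim Me^{-\lambda M/2}$. In the supercritical case, none does with probability at most $(1-\rho/2)^M$. The declaration is thus wrong with probability $O(s^{-1/2})$.

Let $S=B$ if $B<\infty$ and $S=0$ otherwise. Let $\lambda_0$ be the largest $t\le1$ with $\mathbb Ee^{tS}\le2$; it is positive by Lemma 1. The fixed point equation gives $f_{\lambda_0}\le e^{1+2L}$, so the model has parameters $(L,\lambda_0,e^{1+2L})$.

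By (1) with these parameters, there is $\lambda_1\in(0,\lambda_0/16]$ such that $e^{\lambda_1S_j}$ has mean at most $3/2$ and bounded fourth moment, uniformly in $M$ and large $n$. Hence $\mathbb P(\hat\lambda<\lambda_1)\lesssim M^{-2}\le s^{-1/2}$.

If $2\lambda_0\ge1$, then $\hat\lambda\le2\lambda_0$ trivially. Otherwise there is a fixed $k_0$ with $\mathbb E\exp(2\lambda_0S\,\mathbb I\{S\le k_0\})>2$. By (F2) the same holds for $S_j$, with a fixed margin, once $M>k_0$ and $n$ is large. Hoeffding's inequality shows that $\mathbb P(\hat\lambda>2\lambda_0)$ is exponentially small in $M$.

Outside an event of probability $O(s^{-1/2})$ we therefore have $e^{-\lambda_0K/12}\le q\le e^{-\lambda_1K/24}$. Now (7) proves part (a).

### 7.3 Critical case

Using expansions, simulate from $i$ the branching process with Bernoulli$(p_{uv})$ offspring, this time keeping repeated labels. Let $\Xi_k$ be the size of generation $k$. A sample is the average of $\Xi_r+\Xi_{r+1}$ over $r$ independent copies. Its mean is $\theta_i$, where $\theta=(P^r+P^{r+1})1$.

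Run Algorithm 1 with these samples, with $\alpha/2$ in place of $\alpha$, and with
$$h=\big\lceil\alpha^{-1}\max\{2,(s/r^2)^{2/3}\}\big\rceil.$$
Then commit to the vertex of a uniformly chosen sample.

In the analysis $T$ and $\alpha$ are fixed, $n\to\infty$, and $\|\psi\|_2=1$. Bounded $L^1$ convergence of the kernels implies $\|T_n-T_\kappa\|_2\to0$.

*Step 1: the test.* For $0<t\le1$, the function $u_t(x)=1-\mathbb Ee^{-tB(x)}$ satisfies
$$-\log(1-u_t)=t+T_\kappa u_t\le1+L.$$
So $-\log(1-u_t)-u_t\asymp u_t^2$, and integrating against $\psi$ gives $\langle\psi,u_t^2\rangle\asymp t$. Since $u_t\le t+L\|u_t\|_1$, it follows that $\|u_t\|_1\gtrsim\sqrt t$ for small $t$.

For the reverse bound, choose $\eta>0$ such that $\{\psi<\eta\}$ has measure at most $1/(2L)$. Then
$$\|u_t\|_1\le\frac{\langle\psi,u_t\rangle}{\eta}+\frac{t+L\|u_t\|_1}{2L},$$
and Cauchy–Schwarz gives $\|u_t\|_1\lesssim\sqrt t$.

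Consequently $\mathbb EB=\infty$ and $\mathbb P(B\ge M)\le2\|u_{1/M}\|_1\lesssim M^{-1/2}$. Taking $t=r^{-3}$ gives $\mathbb P(B\ge r)\ge\|u_t\|_1-tr\gtrsim r^{-3/2}$. Thus $\mathbb P(r\le B<M)\ge2r^{-2}$ for large $s$. By (F2), the test eventually fails with probability at most $e^{-M/r^2}\lesssim s^{-1/2}$.

*Step 2: the influence vector.* By (F2) and $\mathbb EB=\infty$, we have $\|c\|_2\to\infty$. A union bound over the neighbors of a vertex gives $c\le1+Pc$. With $y_n=c/\|c\|_2$, the function
$$e_n=1/\|c\|_2+T_ny_n-y_n$$
therefore lies in $[0,1+L]$, and $\langle\psi,e_n\rangle\to0$. Since $\psi>0$ almost everywhere, $e_n\to0$ in measure and hence in $L^2$. So $(I-T_\kappa)y_n\to0$. The eigenvalue 1 is simple and isolated, and $y_n\ge0$, so $y_n\to\psi$ in $L^2$.

On the other hand, $\theta\to(T_\kappa^r+T_\kappa^{r+1})1$ in $L^2$. A possible eigenvalue $-1$ cancels in this sum. Since $T_\kappa$ is compact and maps $L^2$ boundedly into $L^\infty$, the limit equals $2\langle1,\psi\rangle\psi+O(\tau^r)$ in $L^\infty$ for some $\tau<1$. Hence, for all but $o(n)$ vertices,
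$$\frac{c_i}{\|c\|_2}=\frac{\theta_i}{2\langle1,\psi\rangle}+O(1/s).\tag{8}$$

*Step 3: the samples.* Put $L'=1+2L$. Eventually $P^k1\le L'$ for all $k\le r+1$, so a sample takes $O(r^2)$ rounds in expectation.

Let $t=1/(6L'r)$ and $\varphi_k(i)=\mathbb E_ie^{t\Xi_k}-1$. Then $\varphi_0\le2t$ and $\varphi_{k+1}\le e^{P\varphi_k}-1$. By induction,
$$\varphi_k\le2t(1+1/r)^kP^k1\qquad(k\le r+1).$$
Indeed, for $k\le r$ this bound gives $P\varphi_k\le2etL'\le1/r$, and $e^x-1\le(1+1/r)x$ on $[0,1/r]$. In particular $\varphi_k\le2/r$. The average $\bar\Xi_k$ of $r$ copies thus satisfies $\mathbb E\exp(\bar\Xi_k/(6L'))\le e^2$, so the samples have bounded fourth moments.

*Step 4: the regret.* Eventually at least $\alpha n/2$ vertices of $V_\alpha^*$ satisfy (8). Apply Lemma 7 with $\theta^*$ equal to their smallest mean. With probability $1-o(1)$, all of $v_1,\dots,v_m$ satisfy (8) too. Charge $c^*$ for every round before the commitment and use $\|c\|_2\le c^*$. This gives
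$$\limsup_{n\to\infty}\frac{R_T^\alpha}{c^*}\lesssim r^2h+\frac T{\sqrt{\alpha h}}+Ts^{-1/2}\lesssim r^{2/3}T^{2/3}\alpha^{-1/3}.\qquad\square$$

## 8. Proof of Theorem 6

Put $a=1/20$ and $m=\lfloor1/(4\alpha)\rfloor\ge\max\{2,1/(8\alpha)\}$. Let $\varepsilon\in(0,1]$. The block size $b$ tends to infinity with everything else fixed.

Each construction has a base model $P^0$ with $m$ *special* blocks of size $b$ and internal edge probability $a/b$. In $P^J$, this probability is multiplied by $1+\varepsilon$ in the $J$th special block.

**Step 1: change of measure.** We use the averaging argument of Auer et al. (2002). Let $Q_J$ be the number of observed vertices in special block $J$, summed over all rounds. The observations can be generated by querying pairs with an endpoint among the observed vertices. At most $bQ_J$ queries fall inside that block, and each has divergence $\mathrm{kl}(a/b,(1+\varepsilon)a/b)\le\varepsilon^2/b$. By the chain rule,
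$$\mathrm{KL}(\mathbb P_0\|\mathbb P_J)\le\varepsilon^2\,\mathbb E_0Q_J.$$
Suppose that
$$\sum_J\mathbb E_0Q_J\le\frac m{8\varepsilon^2}.\tag{9}$$
By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_0$ and $\mathbb P_J$ is then at most $1/4$ on average over $J$. Hence, for any disjoint sets $W_1,\dots,W_m$, there is $J$ such that under $P^J$ the learner plays in $W_J$ at most $T/m+T/4\le3T/4$ times in expectation.

**Step 2: part (a).** Let the graph consist of the special blocks alone. Under $P^0$ the components have mean size at most 2, so (9) holds with $\varepsilon^2=m/(16T)$. Under $P^J$, block $J$ has at least $4\alpha n$ vertices. Their influence exceeds that of the others by an amount tending to
$$\frac1{1-a(1+\varepsilon)}-\frac1{1-a}\ge a\varepsilon.$$
Step 1 gives regret at least $a\varepsilon T/8\gtrsim\sqrt{T/\alpha}$ for some $J$.

**Step 3: chains of blocks.** For $j\in[m]$, take a block $H_{j,0}$ of size $Kb$ and blocks $H_{j,1},\dots,H_{j,K}$ of size $b$. The special blocks are the $H_{j,K}$. The set $H=\bigcup_jH_{j,0}$ contains half of the vertices. The other nonzero edge probabilities are

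- $d/|H|$ inside $H$, where $d=1/2$ or $d=2$;
- $a/(Kb)$ between $H_{j,0}$ and $H_{j,1}$;
- $a/b$ between $H_{j,l}$ and $H_{j,l+1}$, for $1\le l<K$.

Expected degrees are at most $d+a$ on $H$ and at most $3a$ elsewhere. For $d=1/2$ the model is subcritical, and (4) applies with $\lambda=1/10$ and $w=1/2$. For $d=2$ it is irreducible and supercritical, and (4) applies with $\lambda=1/10$, $w=-1$ on $H$ and $w=1$ elsewhere. All these models have parameters $(3,1/10,3)$.

Let $\Pi$ be the limiting mean offspring matrix of the blocks. Put $F(x)=1+x$ if $d=1/2$, and $F(x)=1-e^{-x}$ if $d=2$. Iterating $y\mapsto F(\Pi y)$ from $y=1$ gives in the limit the vector $y$ of mean total progenies or of survival probabilities, respectively. By Lemma 1 and (F2), $c_i/\sigma$ tends to the corresponding entry of $y$ or of $\rho y$.

For $d=1/2$ we have $y\ge2$ on $H$ and $y\le1+3a/(1-d-a)<3/2$ elsewhere. For $d=2$, comparison with Poisson(2) offspring gives $y\ge3/4$ on $H$ and $\rho\ge3/8$, while $y\le3a$ elsewhere. So for large $b$, every vertex of $H$ has influence at least $\sigma/8$ above every vertex outside $H$.

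Under $P^J$, fix $j\ne J$ and put $\delta_l=y_{J,l}-y_{j,l}$. The iteration preserves $\delta_l\ge0$. All arguments of $F$ lie in $[0,3]$, where $F'\ge e^{-3}$ and $F(x)\ge e^{-3}x$. With $\nu=ae^{-3}$, the fixed point equation gives
$$y_{J,K}\ge\nu^K/2,\qquad\delta_K\ge\nu\varepsilon\,y_{J,K},\qquad\delta_l\ge\nu\delta_{l+1}\ \ (1\le l<K),\qquad\delta_0\ge\nu\delta_1/K.$$
Thus $\delta_0\ge\varepsilon\nu^{2K+1}/(2K)$.

By symmetry, $c_i$ is constant on each block, and on all of $H$ under $P^0$. Since $|H_{J,0}|=n/(2m)\ge2\alpha n$, we have $c_\alpha^*=c^*$ in every one of these models when $b$ is large. No round therefore has negative regret. Moreover, for $\gamma=e^{-C'K}$ with an absolute constant $C'$:

- under $P^0$, each play outside $H$ costs at least $\sigma/8$;
- under $P^J$, each play outside $H_{J,0}$ costs at least $\sigma\gamma\varepsilon$.

**Step 4: part (c).** A ball of radius $K-1$ centered in $H$ contains no special vertex. Any other such ball has expected size at most $3^K$. If $N_{\rm out}$ counts the plays outside $H$, then $\sum_J\mathbb E_0Q_J\le3^K\,\mathbb E_0N_{\rm out}$.

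If (9) fails, the regret under $P^0$ is at least $\sigma m/(64\cdot3^K\varepsilon^2)$. If it holds, Step 1 with $W_J=H_{J,0}$ gives regret at least $\sigma\gamma\varepsilon T/4$ under some $P^J$. For $\varepsilon=(\alpha T)^{-1/3}$, both quantities are at least $\sigma e^{-CK}T^{2/3}\alpha^{-1/3}$.

**Step 5: part (b).** Take $\varepsilon=1$, and obtain $\tilde P^J$ from $P^1$ by exchanging the labels of $H_{1,0}$ and $H_{J,0}$. For $i\notin H$, the relabeling fixes $i$ and preserves the law of $|\mathcal C_i|$. For $i\in H$, the count $\min(|\mathcal C_i|,K)$ is determined by the ball of radius $K-1$. Its law is therefore the one under $P^0$, which is the same for all $i\in H$.

It follows that the learner's actions have the same law under every $\tilde P^J$. For some $J$ it plays in the optimal block $H_{J,0}$ at most $T/2$ times in expectation. Its regret under $\tilde P^J$ is at least $\sigma\gamma T/2$. $\square$
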